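# Sharp Posterior Concentration in Prediction Markets: Exact Exponents under Vanishing Separation and Arbitrary Volume Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Madrigal-Cianci, Monsalve Maya and Breakey infer the binary outcome of a prediction market from a price–volume history generated by latent trader types. They show that the log Bayes factor in favor of the truth is $T\delta_T+o(T)$, where $\delta_T$ is a Kullback–Leibler projection gap, and deduce posterior consistency when $\liminf\delta_T>0$. We show that for analytic models the cumulative gap $D_T=T\delta_T$ governs the posterior however slowly it grows.

For analytic log-densities, the posterior error is at most $\exp(-D_T+C\sqrt{D_Tu}+Cu)$ with probability at least $1-Ce^{-u}$ under the joint law of parameter and data. The constant does not depend on the horizon, the volumes or the prior. Divergence of $D_T$ gives almost sure consistency at almost every truth for every prior, and no weaker condition on the gap does so. In the Gaussian latent-type model, at every regular truth, the posterior is consistent if and only if the squared volumes are not summable. The log Bayes factor is then $(1+o(1))D_T$ almost surely. For models that are only infinitely differentiable, consistency can fail at any growth rate $o(\log T)$ of the gap.

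## 1 Introduction

A prediction market can stay open for a long time while little is traded. Quiet periods carry almost no information about the outcome, although they keep revealing the composition of the noise. The average information per period may then vanish while the total information diverges. This paper asks whether Bayesian inference recovers the outcome in that situation, and how fast.

We work in the model of Madrigal-Cianci, Monsalve Maya and Breakey (2026), cited below as MMB. Let $\delta_T$ be the Kullback–Leibler (KL) divergence per period from the true law to the nearest law with the opposite outcome. Let $L_T$ be the log Bayes factor in favor of the true outcome. Their main results (Theorems 4.2 and 4.3) state that, almost surely,

$$L_T=T\delta_T+o(T),$$

so that the posterior is consistent if $\liminf\delta_T>0$. This says nothing about consistency when $\delta_T\to0$.

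The usual estimates for finite-dimensional models reach the regime $T\delta_T\gg\log T$. One logarithm comes from covering the nuisance space, and another from the prior mass of a shrinking neighborhood. For smooth models a logarithmic loss is unavoidable (Proposition 5.1). We remove it for analytic models and keep the constant $1$ in the exponent.

### 1.1 Contributions

Write $D_T=T\delta_T$.

**A sharp finite-sample bound.** Under the joint law, the posterior error satisfies a Bernstein inequality centered at $D_T$, of the same form as for two simple hypotheses (Theorem 4.1). There is no prior support condition, no truncation and no term in $T$. At every fixed truth, for priors with polynomial small-ball mass, the remainder $o(T)$ improves to $O(\sqrt{D_T\log T}+\log T)$.

**The minimal condition for consistency.** For every prior, the posterior is almost surely consistent at almost every truth at which $D_T\to\infty$. If $D_T$ stays bounded, no procedure separates the truth from all its rivals (Theorem 4.2 and Corollary 4.1).

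**An exact result for the Gaussian latent-type model.** At every regular truth, $D_T\asymp\sum_{t\le T}v_t^2$, whether or not manipulators are active. If this sum diverges, then $L_T/D_T\to1$ almost surely. Otherwise the posterior is inconsistent (Theorem 4.3).

### 1.2 Paper Organization

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the results, Section 5 examines their sharpness, and Section 6 discusses their limits. The appendix contains the full proofs for Sections 3 and 4.

## 2 Background and Related Work

### 2.1 Prediction Markets and Latent Types

Information aggregation is usually studied through equilibrium models (Ostrovsky, 2012). Recent studies of manipulation use strategic or agent-based models (Dai et al., 2026; Smart et al., 2026). MMB instead describe price changes by a volume-gated mixture of experts (Jacobs et al., 1991). We keep their likelihood and their separation gap.

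### 2.2 Bayes Factors and Posterior Concentration

Almost sure limits of $L_T/T$ are known in great generality (Shalizi, 2009; Chatterjee et al., 2020; see Chib and Kuffner, 2016, for a review). They do not decide between models with equal KL rates.

Ghosal and van der Vaart (2007) allow vanishing separation for independent, non-identically distributed data. They assume a local entropy bound and a bound on ratios of prior masses, which must be checked for the design at hand. Their tests do not give the KL exponent, and their almost sure theorem requires polynomially growing cumulative separation. Watanabe (2009) gives fine expansions of marginal likelihoods for analytic models under i.i.d. sampling.

We prove a local entropy bound for all designs at once, and show that the prior mass ratio is bounded on average for every prior. The averaging step adapts a covering argument from nonparametric regression (Györfi et al., 2002). We also use the testing construction of Le Cam (1973) and Birgé (2006), and the martingale argument of Doob (1949).

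### 2.3 Regression under Minimal Design Conditions

In linear regression with a fixed design, divergence of the information suffices for strong consistency (Lai et al., 1978). Wu (1981) showed that divergence is necessary in nonlinear regression and proved sufficiency under further conditions. Lai (1994) treated nonlinear regression with Hilbert-space martingales, a device we borrow. Jacob (2010) states a least-squares theorem for Lipschitz regression functions with no growth rate. We do not use it, and Proposition 5.1 shows that smoothness alone is insufficient in our problem.

These works concern point estimators. A Bayes factor also depends on how much prior mass each outcome places near its best fit.

### 2.4 Analytic Families

Bautin's method uses Noetherianity to obtain bounds that are uniform over an analytic family of functions (Roytwarf and Yomdin, 1997; Yomdin, 2014). Lemmas A.1 and A.2 are versions of that method, proved here for completeness. We combine them with moment matching to replace an arbitrary volume design by a weighted design of bounded size.

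## 3 Model and Bayesian Formulation

### 3.1 Outcome and Observed History

The outcome is $Y\in\{0,1\}$, and the nuisance parameter $\theta$ lies in a compact set $\Theta\subset\mathbb R^d$. The *design* is a deterministic sequence of volumes $v_t\in[0,\bar v]$. Given $\xi=(y,\theta)\in\Xi:=\{0,1\}\times\Theta$, the log-odds increments $\Delta X_t$ of the price are independent with densities $f_\xi(\cdot\mid v_t)$, where

$$f_\xi(x\mid v)=\sum_{k=1}^K\frac{\rho_k(v;\theta)}{s_k(v;\theta)}\,g_k\!\left(\frac{x-m_{k,y}(v;\theta)}{s_k(v;\theta)}\right).$$

Here $\rho_k$, $m_{k,y}$, $s_k$ and $g_k$ are the gate, drift, scale and noise density of type $k$.

Write $P_\xi$ for the law of the whole sequence, $H_T$ for the history up to time $T$, and $\ell_T(\xi)$ for its log-likelihood. The truth is $\xi^\star=(y^\star,\theta^\star)$. A *rival* of $\xi$ is a point of $\Xi$ with the opposite outcome.

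### 3.2 Prior and Posterior

Let $\Pi$ be a prior on $\Theta$, let $\pi_0\in(0,1)$, and put $\bar\Pi=\mathrm{Bern}(\pi_0)\otimes\Pi$. Let $Q$ be the joint law of $\xi^\star\sim\bar\Pi$ and data drawn from $P_{\xi^\star}$. The marginal likelihoods, the oriented log Bayes factor and the posterior error are

$$m_y(H_T)=\int e^{\ell_T(y,\theta)}\,\Pi(d\theta),\qquad L_T=\log\frac{m_{y^\star}(H_T)}{m_{1-y^\star}(H_T)},\qquad \mathcal E_T=\mathbb P(Y\ne y^\star\mid H_T).$$

### 3.3 Regularity Conditions

Fix a partition of $[0,\bar v]$ into finitely many intervals $J$.

**Assumption 3.1 (Analytic densities).** For each $J$ and $y$ there is an open set $U\subset\mathbb C^{1+d}$ containing $\bar J\times\Theta$ with the following property. The function $f_{(y,\theta)}(x\mid v)$ extends from $\mathbb R\times J\times\Theta$ to a continuous function on $\mathbb R\times U$ that is holomorphic in $(v,\theta)$ and bounded in modulus by an integrable function of $x$.

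**Assumption 3.2 (Analytic log-densities).** Assumption 3.1 holds, and $\log f$ has extensions of the same kind, with the integrable bound replaced by a continuous function $M\ge1$ such that, for some $\lambda>0$,

$$\sup_{v,\xi}\int e^{\lambda M(x)}f_\xi(x\mid v)\,dx<\infty.$$

The set $\Theta$ need not be connected, so coordinates with finitely many values are allowed. We do not assume that $\theta$ is identifiable or that the Fisher information is nonsingular.

Unless stated otherwise, constants $c,C>0$ depend only on the model. **They do not depend on $T$, the design, the prior or the truth.**

### 3.4 The Gaussian Latent-Type Model

**Example 3.1 (MMB, Example 3.1).** There are three types, with gates $\rho_k\propto\omega_k(1+v)^{\gamma_k}$. The gate intercepts are absorbed into $\omega$.

| Type | Drift | Scale | Noise |
|---|---|---|---|
| Informed | $(2y-1)\mu_1(1-e^{-\lambda_1v})$ | $\sigma_1/\sqrt{1+\kappa_1v}$ | Gaussian |
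| Noise | $0$ | $\sigma_2$ | Gaussian |
| Manipulator | $-(2y-1)\mu_3\mathbf 1\{v>\tau_3\}$ | $\sigma_3$ | Student $t_\nu$ |

The weights $\omega$ range over the whole simplex. We take $\mu_1,\mu_3,\lambda_1,\kappa_1\in[0,B]$, $\gamma_k\in[-B,B]$, $\sigma_k\in[\sigma_{\min},\sigma_{\max}]\subset(0,\infty)$ and $\nu\in[\nu_{\min},\nu_{\max}]\subset(2,\infty)$. The threshold $\tau_3$ lies in a finite subset of $(0,\infty)$.

In this example the envelope assumption of MMB already forces bounded volumes, since the informed scale can tend to zero as $v\to\infty$. Their continuity assumption excludes a threshold that moves continuously across an observed volume.

**Proposition 3.1 (Verification of the assumptions).** Assumption 3.1 holds for every mixture of Gaussian and Student types whose gates, drifts, positive scales and positive degrees of freedom extend analytically to a neighborhood of each $\bar J\times\Theta$. In particular it holds in Example 3.1. That example satisfies Assumption 3.2 on $\{\omega_3\ge\omega_0\}$ for every $\omega_0\in(0,1)$.

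## 4 Inverse-Problem Analysis: Separation, Concentration and Consistency

### 4.1 Separation Gaps and the Geometry of a Design

**Definition 4.1 (Cumulative gaps).** Let

$$\mathcal K_T(\xi)=\sum_{t\le T}\mathrm{KL}\big(f_{\xi^\star}(\cdot\mid v_t)\,\|\,f_\xi(\cdot\mid v_t)\big),$$

$$w(v;\xi,\xi')=\|f_\xi(\cdot\mid v)-f_{\xi'}(\cdot\mid v)\|_{L^1},\qquad d_T(\xi,\xi')^2=\sum_{t\le T}w(v_t;\xi,\xi')^2 .$$

With infima taken over the rivals $\xi$ of $\xi^\star$, define

$$D_T(\xi^\star)=\inf_\xi\mathcal K_T(\xi)=T\delta_T,\qquad G_T(\xi^\star)=\inf_\xi d_T(\xi^\star,\xi)^2 .$$

Both gaps are nondecreasing in $T$. The next result says that the pseudometric $d_T$ has bounded dimension at every scale and for every design.

**Proposition 4.1 (Design-free packing bound).** Under Assumption 3.1 there are $C,p$ such that, for $0<r\le R$, a $d_T$-ball of radius $R$ contains at most $(CR/r)^p$ points at mutual distances greater than $r$.

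**Lemma 4.1 (Comparison of divergences).** Under Assumption 3.2,

$$|\log f_\xi(x\mid v)-\log f_{\xi'}(x\mid v)|\le CM(x)\,w(v;\xi,\xi'),\tag{1}$$

$$\tfrac12w(v;\xi,\xi')^2\le \mathrm{KL}\big(f_\xi(\cdot\mid v)\,\|\,f_{\xi'}(\cdot\mid v)\big)\le Cw(v;\xi,\xi')^2,\tag{2}$$

$$|\mathcal K_T(\xi)-\mathcal K_T(\xi')|\le C\,d_T(\xi,\xi')\big(d_T(\xi,\xi')+d_T(\xi^\star,\xi')\big).\tag{3}$$

In particular $D_T\asymp G_T$.

### 4.2 Finite-Sample Bounds and Bayes Factor Separation

**Theorem 4.1 (Concentration with the sharp exponent).** Let Assumption 3.2 hold, and fix any design and any prior.

**(a)** For each $T$ there is a deterministic function $O_T:\Xi\to[0,\infty]$ with $\int O_T\,d\bar\Pi\le C$ such that, for every $\xi^\star$ and $u\ge1$,

$$P_{\xi^\star}\Big(\mathcal E_T>O_T(\xi^\star)\,e^{-D_T+C\sqrt{D_Tu}+Cu}\Big)\le Ce^{-u}.$$

Consequently,

$$Q\Big(\mathcal E_T>e^{-D_T+C\sqrt{D_Tu}+Cu}\Big)\le Ce^{-u}.\tag{4}$$

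**(b)** For each $\eta\in(0,1)$ there is $C_\eta$ such that, $Q$-almost surely, for all large $T$,

$$\mathcal E_T\le(\log T)^{C_\eta}e^{-(1-\eta)D_T}.$$

**(c)** Suppose that $\Pi\{\theta':|\theta'-\theta|\le r\}\ge c_0r^{a_0}$ for some $c_0,a_0>0$, all $\theta\in\Theta$ and all $r\le1$. Then for every $\xi^\star$, almost surely under $P_{\xi^\star}$,

$$L_T=D_T+O\big(\sqrt{D_T\log T}+\log T\big).$$

The proof is in Appendix A.3. Proposition 4.1 permits chaining with no factor $\log T$. The function $O_T$ is an Occam factor, which compares the prior mass surrounding the truth with the mass of its unit $d_T$-ball. The same packing bound controls its average.

**Remark 4.1 (Interpretation).** The finite-sample bound of MMB (Proposition 4.2) allows a loss $T\epsilon$ in the exponent. Its failure probability is $\exp(-T\epsilon^2/2B_R^2)+TC_qR^{-q}$, with $\epsilon<\delta_T$. For a fixed likelihood-ratio bound $B_R$, this is small only when $D_T\gg\sqrt T$. Inequality (4) is informative once $D_T$ exceeds a constant.

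### 4.3 Posterior Consistency

The next theorem needs only the weaker assumption, so it covers all the mixtures in Proposition 3.1.

**Theorem 4.2 (Consistency without a growth rate).** Under Assumption 3.1, for every design, prior and horizon,

$$\mathbb E_Q\big[e^{cG_T(\xi^\star)}\,\mathcal E_T\big]\le C.$$

Hence $\mathcal E_T\to0$ almost surely under $P_{\xi^\star}$, for $\bar\Pi$-almost every $\xi^\star$ with $G_T(\xi^\star)\to\infty$.

**Corollary 4.1 (Exact criterion).** Let Assumption 3.2 hold, and fix a design.

1. For every prior, the posterior is almost surely consistent at $\bar\Pi$-almost every truth with $T\delta_T\to\infty$.
2. If $T\delta_T$ is bounded at $\xi^\star$, then $P_{\xi^\star}$ is equivalent to $P_\xi$ for some rival $\xi$. No decision rule is consistent at both points.
3. At a given truth, $T\delta_T\to\infty$ if and only if the posterior is almost surely consistent there for every prior with an atom at $\theta^\star$.

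### 4.4 Exact Asymptotics in the Gaussian Model

In Example 3.1 we can remove both the unspecified null set and the logarithmic terms. Give the parameters independent priors: a Dirichlet law for $\omega$, densities bounded above and away from zero for the other continuous coordinates, and positive mass for each threshold.

Call $\theta^\star$ *regular* if all $\omega_k^\star>0$, $\mu_1^\star\lambda_1^\star>0$, $\sigma_1^\star\ne\sigma_2^\star$, and the $\sigma_k^\star$ and $\nu^\star$ are interior to their ranges.

**Theorem 4.3 (Volume criterion and exact exponent).** In Example 3.1, let $\theta^\star$ be regular, and fix either outcome and any design. With constants that may depend on $\theta^\star$,

$$c\sum_{t\le T}v_t^2\le T\delta_T\le C\sum_{t\le T}v_t^2 .$$

If $\sum_tv_t^2=\infty$, then almost surely under $P_{\xi^\star}$,

$$\frac{L_T}{T\delta_T}\to1,\qquad\text{and so}\qquad \mathcal E_T=e^{-(1+o(1))T\delta_T}\to0 .$$

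If $\sum_tv_t^2<\infty$, then $\mathcal E_T$ does not tend to zero, even in probability.

The difficult case is slow divergence. Each log marginal likelihood then contains a term $-3\log T$ and a random fluctuation from fitting the noise, and either may be much larger than $D_T$. Appendix A.6 shows that both cancel between the outcomes, along almost every path.

**Remark 4.2 (Interpretation).** In this model the hypothesis of MMB amounts to $\liminf T^{-1}\sum_{t\le T}v_t^2>0$. Theorem 4.3 also covers $v_t\asymp(t\log t)^{-1/2}$, for which $D_T\asymp\log\log T$. Unlike their separation result (Theorem 4.1 there), it needs no periods free of manipulation.

## 5 Sharpness of the Results

The leading constant and the square-root term in (4) cannot be improved. For increments $\mathcal N(y,1)$ with no nuisance parameter, $L_T\sim\mathcal N(D_T,2D_T)$. The next two results concern the hypotheses.

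### 5.1 Smoothness Does Not Suffice

**Proposition 5.1.** Let $a_T=o(\log T)$. There are a design and a model $\Delta X_t\sim\mathcal N(y\,\mu(v_t,\theta),1)$, with $0\le\mu\in C^\infty([0,1]^2)$ and $\Pi$ uniform, with the following properties. At every truth, $D_T\to\infty$ and $D_T\ge a_T$ for large $T$. Yet for $y^\star=1$ and almost every $\theta^\star$, the error $\mathcal E_T$ has a positive limit almost surely.

*Proof.* We use the second-moment method of signal detection (Ingster and Suslina, 2003). Take a smooth $b\ge0$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}b(u-j)^2=1$.

For $k\ge1$ and $0\le j\le4^k$, take equally spaced points $v_{kj}\in(2^{-k},2^{1-k})$. Take smooth bumps $\chi_{kj}\ge0$ with disjoint supports, with $\chi_{kj}(v_{kj})=1$ and $r$-th derivatives $O_r(8^{kr})$. Let $n_k=\lceil e^{kh_k}\rceil$ with $h_k\uparrow\infty$, and put

$$\mu(v,\theta)=\sum_{k,j}n_k^{-1/2}\chi_{kj}(v)\,b(4^k\theta-j).$$

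The series converges in every $C^r$.

Stage $k$ of the design uses each $v_{kj}$ exactly $n_k$ times. It adds $1$ to $\sum_t\mu(v_t,\theta)^2$ for every $\theta$. Thus $D_T\ge(k-1)/2$ during stage $k$, which for large $k$ ends before time $e^{(h_k+3)k}$. If $h_k$ grows slowly enough, this gives $D_T\ge a_T$ eventually.

Stage $k$ adds at most $\mathbf 1\{|\theta-\theta'|\le2\cdot4^{-k}\}$ to $\sum_t\mu(v_t,\theta)\mu(v_t,\theta')$. Under $Y=0$, therefore,

$$\mathbb E\Big[\Big(\frac{m_1}{m_0}\Big)^2\Big]=\iint e^{\sum_{t\le T}\mu(v_t,\theta)\mu(v_t,\theta')}\,d\theta\,d\theta'\le1+4\sum_k(e/4)^k .$$

The Bayes factor is thus an $L^2$-bounded martingale. It follows that the law of the infinite history given $Y=1$ is absolutely continuous with respect to its law given $Y=0$. The Bayes factor therefore has a finite limit under both. ∎

### 5.2 Exceptional Truths Exist

**Proposition 5.2.** Under Assumption 3.2, the words "almost every" in Corollary 4.1(1) cannot be replaced by "every", even for a uniform prior. The remainder in Theorem 4.1(c) can be of order $\log T$ when $D_T\asymp\log T$.

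*Proof.* Let $\Delta X_t\sim\mathcal N\big(y((1-v_t)\theta+v_t),1\big)$, with $\theta$ uniform on $[-1,1]$. Take $v_t\in\{0,1\}$, with $n_T=\lfloor\frac12\log T\rfloor$ ones up to time $T$. At the truth $(1,0)$ we have $D_T=n_T/2\to\infty$.

The periods with $v_t=1$ contribute $(1+o(1))n_T/2$ to $L_T$. By Gaussian integration and the law of the iterated logarithm, the others contribute $-\frac12\log T+O(\log\log T)$. Hence $L_T=-(\frac14+o(1))\log T$ almost surely. ∎

## 6 Discussion

In analytic latent-type models, the relevant measure of information is the total KL separation from the wrong outcome. Under the joint law, integrating out the nuisance parameter adds no cost that grows with the number of periods. In the Gaussian model, the total separation is the exact almost sure exponent at every regular truth.

Several limits remain. Analyticity is stronger than the continuity assumed by MMB, although Proposition 5.1 shows that infinite differentiability cannot replace it. We treat bounded, deterministic volumes and finitely many thresholds. Volumes generated independently of the parameter and the noise are covered by conditioning, but volumes that respond to prices are not. Our constants come from compactness arguments and are not explicit. We do not determine whether the factor $(\log T)^{C_\eta}$ in Theorem 4.1(b) is needed, or the exact behavior of the Gaussian model at non-regular truths.

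# Appendix

## A Proofs and Auxiliary Results

### A.1 Two lemmas on analytic families

**Lemma A.1.** Let $E$ be a complex Banach space, and let $F$ be an $E$-valued holomorphic map near a compact set $\mathcal C\subset\mathbb C^n$. If $\mathcal S\subset E^*$ separates the points of $E$, there are finitely many $\psi_j\in\mathcal S$ and a constant $C$ such that

$$\|F(z)\|\le C\max_j|\psi_jF(z)|\qquad(z\in\mathcal C).$$

*Proof.* Fix $z_0\in\mathcal C$. The ring of holomorphic germs at $z_0$ is a Noetherian local ring; let $\mathfrak m$ be its maximal ideal. The ideal $\mathcal I$ generated by $\{\psi F:\psi\in\mathcal S\}$ is therefore generated by finitely many $\psi_jF$.

Let $\psi\in E^*$ and $k\ge1$. The Taylor coefficients of $F$ of order less than $k$ span a finite-dimensional space. Because $\mathcal S$ separates points, $\psi$ agrees on that space with a linear combination of members of $\mathcal S$. So $\psi F\in\mathcal I+\mathfrak m^k$. Krull's intersection theorem gives $\bigcap_k(\mathcal I+\mathfrak m^k)=\mathcal I$, and hence $\psi F\in\mathcal I$.

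It follows that $E^*$ is the union, over large integers $k$, of the closed, convex, symmetric sets

$$\{\psi:\ |\psi F(z)|\le k\max_j|\psi_jF(z)|\ \text{ whenever }|z-z_0|<1/k\}.$$

By Baire's theorem one of them contains a ball about $0$. The Hahn–Banach theorem then gives the inequality near $z_0$. Cover $\mathcal C$ by finitely many such neighborhoods. ∎

**Lemma A.2.** Let $h(v,z)$ be a scalar holomorphic function near $I\times\mathcal C$, where $I$ is a compact real interval and $\mathcal C$ is compact. There are $N,C$ such that for each $z\in\mathcal C$, some complex polynomial $p_z$ of degree at most $N$ satisfies

$$C^{-1}|p_z(v)|\le|h(v,z)|\le C|p_z(v)|\qquad(v\in I).$$

*Proof.* If $I$ is a point, use constants. Otherwise choose a connected complex neighborhood $\Omega$ of $I$, small enough that $z\mapsto h(\cdot,z)\in H^\infty(\Omega)$ is holomorphic near $\mathcal C$. Evaluations at points of $I$ separate $H^\infty(\Omega)$. By Lemma A.1, every $h(\cdot,z)$ is a scalar multiple of a member of

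$$\mathcal F=\{g\in H^\infty(\Omega):\ \sup_\Omega|g|\le C,\ \max_I|g|=1\}.$$

By Montel's theorem, $\mathcal F$ is compact for locally uniform convergence.

Fix $g_0\in\mathcal F$. Choose $0<r'<r$ so that $\Omega'=\{\mathrm{dist}(v,I)<r\}$ has closure in $\Omega$ and $g_0$ has no zero with $r'\le\mathrm{dist}(v,I)\le r$. For $g$ near $g_0$, the modulus $|g|$ is uniformly bounded above and away from zero on that band. By Rouché's theorem, $g$ has as many zeros in $\Omega'$ as $g_0$.

Let $p$ be the monic polynomial with these zeros. Then $g/p$ is holomorphic and zero-free on $\overline{\Omega'}$, and its modulus has uniform positive upper and lower bounds on $\partial\Omega'$. The maximum principle, applied to $g/p$ and $p/g$, extends these bounds to $I$. A finite cover of $\mathcal F$ finishes the proof. ∎

### A.2 Proofs of Proposition 4.1 and Lemma 4.1

*Proof of Proposition 4.1.* Regard $y$ as a further coordinate, in which all functions are locally constant. Fix $J$. By Cauchy's estimates, the extension of $(v,\xi)\mapsto f_\xi(\cdot\mid v)$ is holomorphic with values in $L^1$.

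Apply Lemma A.1 to $f_\xi-f_{\xi'}$ on $\bar J\times\Xi\times\Xi$, with $\mathcal S$ the whole dual, and put $h_j(v,\xi)=\psi_jf_\xi(\cdot\mid v)$. Then apply Lemma A.2 to each $h_j(v,\xi)-h_j(v,\xi')$. For $v\in J$ we obtain

$$w(v;\xi,\xi')^2\asymp\sum_j|h_j(v,\xi)-h_j(v,\xi')|^2\asymp\sum_j|p_j(v)|^2.\tag{5}$$

The polynomials $p_j$ depend on $J,\xi,\xi'$. Their number, their degree bound $N$ and the implied constants are uniform. Since $w\le2$, their coefficients are uniformly bounded.

By Carathéodory's theorem for cones, there are at most $2N+1$ points $u_i\in J$ and weights $a_i\ge0$ such that

$$\sum_{t\le T:\,v_t\in J}v_t^n=\sum_ia_iu_i^n\qquad(0\le n\le2N).$$

On the real line, $|p_j|^2$ is a polynomial of degree at most $2N$. Applying (5) at the $v_t$ and at the $u_i$ therefore gives

$$\sum_{t\le T:\,v_t\in J}w(v_t;\xi,\xi')^2\asymp\sum_{i,j}a_i|h_j(u_i,\xi)-h_j(u_i,\xi')|^2 .$$

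Let $\Phi(\xi)$ list the numbers $\sqrt{a_i}\,h_j(u_i,\xi)$ for all $i$, $j$ and $J$. Then $d_T(\xi,\xi')\asymp|\Phi(\xi)-\Phi(\xi')|$. The dimension and the constants are bounded independently of $T$ and the design. The Euclidean volume bound for packings proves the claim. ∎

*Proof of Lemma 4.1.* Apply Lemma A.1 to $\log f_\xi-\log f_{\xi'}$ in the space of continuous functions with norm $\sup|g|/M$. Take for $\mathcal S$ the integrals over bounded intervals. On each of the finitely many selected intervals, the densities are at least $e^{-\max M}$, so $|\log f_\xi-\log f_{\xi'}|\le C|f_\xi-f_{\xi'}|$ there. This proves (1).

The lower bound in (2) is Pinsker's inequality. For the upper bound, put $g=\log(f_\xi/f_{\xi'})$ and use (1) in

$$\mathrm{KL}(f_\xi\|f_{\xi'})=\int f_\xi(e^{-g}-1+g)\le\tfrac12\int g^2(f_\xi+f_{\xi'}).$$

For (3), each summand of $\mathcal K_T(\xi)-\mathcal K_T(\xi')$ equals

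$$\mathrm{KL}(f_{\xi'}\|f_\xi)+\int(f_{\xi^\star}-f_{\xi'})\log(f_{\xi'}/f_\xi).$$

Use $|f-f'|\le|\log(f/f')|(f+f')$, then (1), (2) and Cauchy–Schwarz. ∎

### A.3 Proof of Theorem 4.1

Work under $P_{\xi^\star}$, and define the centered process

$$Z_T(\xi)=\ell_T(\xi)-\ell_T(\xi^\star)+\mathcal K_T(\xi).$$

**Lemma A.3.** For $D\ge0$ and $u\ge1$, with probability at least $1-Ce^{-u}$,

$$|Z_T(\xi)|\le C(\sqrt{Du}+u)+\tfrac12(\mathcal K_T(\xi)-D)_+\qquad\text{for all }\xi\in\Xi.\tag{6}$$

*Proof.* Suppose $d_T(\xi,\xi')\le r$, so that every $w(v_t;\xi,\xi')\le\min(r,2)$. By (1), the exponential moment of $M$ and Bernstein's inequality,

$$P_{\xi^\star}\Big(|Z_T(\xi)-Z_T(\xi')|>C\big(r\sqrt s+\min(r,1)s\big)\Big)\le2e^{-s}.\tag{7}$$

**Step 1: Chaining.** Let $R\ge\sqrt u$ and $r_j=2^{-j}R$. By Proposition 4.1, the ball of radius $R$ about $\xi^\star$ has $r_j$-nets $N_j$ with $N_0=\{\xi^\star\}$ and $\log|N_j|\le C(j+1)$.

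Let $j_1$ be the last index with $r_j\ge\sqrt u$, and let $j_2$ be the first later index with $r_j\le1$. Discard the nets strictly between these indices. Link each point of each remaining net to a nearest point of the preceding remaining net.

Apply (7) to the links from $N_j$ with $s=s_j:=u+C'(j+1)$. For large $C'$, the total failure probability is at most $Ce^{-u}$. When no bound fails, the links of any chain contribute as follows.

- For $j\le j_1$, we have $s_j\le C(j+1)r_j\sqrt u$, so the link contributes at most $C(j+1)r_j\sqrt u$.
- For $j=j_2$, the link has length less than $2\sqrt u$ and contributes at most $Cs_{j_2}\le C(u+\log 2R)$.
- For $j>j_2$, the link contributes at most $Cr_js_j$, and these terms sum to at most $Cs_{j_2}$.

By (1), $Z_T$ is continuous for $d_T$. Summing the contributions gives

$$P_{\xi^\star}\Big(\sup_{d_T(\xi,\xi^\star)\le R}|Z_T(\xi)|>CR\sqrt u\Big)\le Ce^{-u}.$$

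**Step 2: Peeling.** For each $j\ge0$, apply Step 1 with $u+j$ in place of $u$ and $R=2^{j+1}\sqrt{D+u}$. By (2), with probability at least $1-Ce^{-u}$, for all $j$ and $\xi$,

$$\mathcal K_T(\xi)\le4^j(D+u)\quad\Longrightarrow\quad|Z_T(\xi)|\le C2^j\sqrt{(j+1)(D+u)u}.$$

Given $\xi$, take the least $j$ for which the premise holds. If $j$ exceeds a suitable constant, the bound is at most $4^{j-2}(D+u)\le(\mathcal K_T(\xi)-D)/2$. Otherwise it is at most $C(\sqrt{Du}+u)$. ∎

*Proof of (a).* Let $B(\xi^\star)$ be the closed unit $d_T$-ball about $\xi^\star$, and define

$$O_T(\xi^\star)=\frac1{\bar\Pi(B(\xi^\star))}\int(1+d_T(\xi^\star,\xi))^{-p-1}\,\bar\Pi(d\xi).$$

Choose a maximal set $\{\xi_i\}$ with mutual distances greater than $1/2$. Partition $\Xi$ into Borel cells $A_i$ lying within distance $1/2$ of $\xi_i$. If $\xi^\star\in A_i$, then $A_i\subset B(\xi^\star)$ and $1+d_T(\xi_i,\xi)\le\frac32(1+d_T(\xi^\star,\xi))$. Hence

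$$\int O_T\,d\bar\Pi\le C\sup_\xi\sum_i(1+d_T(\xi_i,\xi))^{-p-1}\le C,$$

where the last step applies Proposition 4.1 on dyadic shells.

Now put $D=D_T$ and $\varrho=\sqrt{Du}+u$, and suppose (6) holds. On $B(\xi^\star)$ we have $\mathcal K_T\le C$, so

$$\int_\Xi e^{\ell_T(\xi)-\ell_T(\xi^\star)}\,\bar\Pi(d\xi)\ge\bar\Pi(B(\xi^\star))\,e^{-C\varrho}.$$

For a rival $\xi$, we have $\mathcal K_T(\xi)\ge D$ and $(1+d_T(\xi^\star,\xi))^2\le C(1+D)(1+\mathcal K_T(\xi)-D)$. Since $\log(1+D)\le C\varrho$,

$$e^{\ell_T(\xi)-\ell_T(\xi^\star)}\le e^{-D+C\varrho-(\mathcal K_T(\xi)-D)/2}\le e^{-D+C'\varrho}(1+d_T(\xi^\star,\xi))^{-p-1}.$$

Integrating over the rivals and dividing proves the first bound. Markov's inequality gives $\bar\Pi(O_T>e^u)\le Ce^{-u}$, and (4) follows.

*Proof of (b).* We use a determinant clock, as in Abbasi-Yadkori et al. (2011). Let $z(v)$ have entries $\mathbf 1\{v\in J\}v^n$, for all $J$ and $0\le n\le N$, and put

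$$\Gamma_T=I+\sum_{t\le T}z(v_t)z(v_t)^\top .$$

Let $T_1=1$, and let $T_{i+1}$ be the first $T$ with $\det\Gamma_T>(1+\eta)\det\Gamma_{T_i}$. The determinant diverges and grows at most polynomially. So these times are finite, and $i\le C_\eta\log(1+T_i)$.

For $T_i\le T<T_{i+1}$, the eigenvalues of $\Gamma_T$ relative to $\Gamma_{T_i}$ are at least $1$ and have product at most $1+\eta$. Thus $\Gamma_T-\Gamma_{T_i}\preceq\eta\Gamma_{T_i}$. By (5) and the bound on the coefficients,

$$d_T^2-d_{T_i}^2\le C\eta(1+d_{T_i}^2).$$

Apply this and (2) to a rival attaining $D_{T_i}$. We get $D_T\le D_{T_i}+C\eta(1+D_{T_i})$.

Next use (4) at time $T_i$ with $u=2\log(i+1)$. By Borel–Cantelli, $Q$-almost surely for large $i$,

$$\mathcal E_{T_i}\le B_i:=i^{C_\eta}e^{-(1-\eta)D_{T_i}}.$$

Under $Q$ conditioned on $y^\star$, the process $e^{-L_T}$ is a positive martingale. By Ville's maximal inequality, it ever exceeds $i^2e^{-L_{T_i}}$ after time $T_i$ with probability at most $i^{-2}$. So, almost surely for large $i$, we have $\mathcal E_T\le2i^2B_i$ for all $T\ge T_i$; this is trivial when $B_i>1/2$. Combine these bounds and rescale $\eta$.

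*Proof of (c).* Let $D_{T,y}=\min_\theta\mathcal K_T(y,\theta)$, which is $0$ for $y=y^\star$ and $D_T$ otherwise. By Borel–Cantelli, (6) holds eventually with $D=D_{T,y}$ and $u=2\log T$. We claim that

$$\log m_y(H_T)-\ell_T(\xi^\star)=-D_{T,y}+O\big(\sqrt{D_{T,y}\log T}+\log T\big).\tag{8}$$

The upper bound follows directly from (6). For the lower bound, integrate over the Euclidean ball of radius $1/T$ about a minimizer. It has prior mass at least $c_0T^{-a_0}$, and Cauchy's estimates give $\mathcal K_T\le D_{T,y}+C$ on it. Subtracting the two instances of (8) proves (c). ∎

### A.4 Proofs of Theorem 4.2 and Corollary 4.1

*Proof of Theorem 4.2.* **Step 1: Pairwise tests.** Take a maximal subset of $\Xi$ with mutual $d_T$-distances greater than $1$. It is a finite $1$-net. For distinct net points $\xi_0,\xi_1$ at distance $r$, consider

$$\sum_{t\le T}w(v_t;\xi_0,\xi_1)\,\operatorname{sign}\big(f_{\xi_1}-f_{\xi_0}\big)(\Delta X_t\mid v_t).$$

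Its mean under $\xi_1$ exceeds its mean under $\xi_0$ by $r^2$. Say that $\xi_1$ *beats* $\xi_0$ if the statistic is at least the midpoint of these means. In every pair, at least one point beats the other.

Suppose $d_T(\xi,\xi_0)\le1$. By Cauchy–Schwarz, the mean under $\xi$ is within $r$ of the mean under $\xi_0$. For $r\ge4$, Hoeffding's inequality gives $P_\xi(\xi_1\text{ beats }\xi_0)\le e^{-r^2/32}$.

**Step 2: An estimator.** Score each net point by the largest distance to a point that beats it, with score $0$ if there is none. Let $\hat\xi$ minimize the score. For $R\ge4$, Step 1 and Proposition 4.1 show that $\xi_0$ has score below $R$ with $P_\xi$-probability at least $1-Ce^{-cR^2}$.

On that event $\hat\xi$ also has score below $R$. If $\hat\xi\ne\xi_0$, one of the two beats the other, so $d_T(\hat\xi,\xi_0)<R$. After adjusting constants, for all $\xi$ and $k\ge0$,

$$P_\xi\big(d_T(\hat\xi,\xi)^2\ge k\big)\le Ce^{-ck}.\tag{9}$$

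**Step 3: The posterior.** Fix $y$ and $k\ge1$. Let $F$ be the event that $\hat\xi$ has outcome $y$ and $G_T(\hat\xi)\ge k$.

If $y^\star\ne y$, then $F$ implies $d_T(\hat\xi,\xi^\star)^2\ge k$. If $y^\star=y$ and $G_T(\xi^\star)\ge4k$, then $F^c$ implies the same inequality, because $\sqrt{G_T}$ is $1$-Lipschitz among points with a common outcome. Since $F$ is determined by $H_T$, (9) gives

$$\mathbb E_Q\big[\mathbf 1\{y^\star=y,\,G_T\ge4k\}\,\mathcal E_T\big]\le Q(y^\star=y,\,G_T\ge4k,\,F^c)+Q(F,\,y^\star\ne y)\le Ce^{-ck}.$$

Sum over $y$ and over the shells $4k\le G_T<4k+4$, using $\mathcal E_T\le1$ for $k=0$. This proves the moment bound, with a smaller $c$.

By martingale convergence, $\mathcal E_T$ has a limit $Q$-almost surely. Fatou's lemma forces that limit to vanish on $\{G_T\to\infty\}$. Fubini's theorem gives the last assertion. ∎

*Proof of Corollary 4.1.* Item 1 follows from $D_T\asymp G_T$.

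Suppose $D_T\le A$ for all $T$. The sets of rivals with $\mathcal K_T\le A$ are nonempty, compact and decreasing, so they have a common point $\xi$. Kakutani's theorem (1948) states that product measures with equivalent factors and summable squared Hellinger distances are equivalent. Squared Hellinger distance is at most KL divergence, so item 2 follows.

For item 3, sufficiency follows from item 1. For necessity, let $\Pi$ be uniform on $\theta^\star$ and the nuisance coordinate of this $\xi$. The nonnegative martingale $m_{y^\star}e^{-\ell_T(\xi^\star)}$ has a finite limit. On the other hand, $m_{1-y^\star}e^{-\ell_T(\xi^\star)}\ge\frac12e^{\ell_T(\xi)-\ell_T(\xi^\star)}$, which has a positive limit. Hence $\mathcal E_T\not\to0$. ∎

### A.5 Proof of Proposition 3.1

For complex $m,s,\nu$ sufficiently close to their compact real ranges, and all real $x$,

$$\operatorname{Re}\frac{(x-m)^2}{s^2}\ge cx^2-C,\qquad\operatorname{Re}\Big(1+\frac{(x-m)^2}{\nu s^2}\Big)\ge c(1+x^2).$$

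Gaussian densities therefore extend holomorphically with bound $Ce^{-cx^2}$, and Student densities extend with bound $C(1+|x|)^{-1-c}$. This proves Assumption 3.1. In Example 3.1, cut $[0,\bar v]$ at the possible thresholds, into intervals closed on the right.

The logarithm of a Student density extends with bound $C\log(e+|x|)$. If $\omega_3\ge\omega_0$, then $\rho_3$ is bounded away from zero. Write $f$ as its Student term times $1+r$, where $r$ is the ratio of the Gaussian terms to the Student term.

As $|x|\to\infty$, $r\to0$ uniformly on the complex neighborhood. For bounded $x$, we have $r\ge0$ at real parameters in $\bar J\times\Theta$. After shrinking the neighborhood, $1+r$ is therefore bounded and has real part at least $1/2$. So $\log f$ extends with envelope $M=C\log(e+|x|)$. Uniformly bounded second moments give the required exponential moment of $M$. ∎

### A.6 Proof of Theorem 4.3

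Constants may now depend on $\theta^\star$ and the prior. Put $S_T=1+\sum_{t\le T}v_t^2$. Split $\theta=(\beta,\alpha)$, where $\beta=(\omega_1,\omega_2,\sigma_1,\sigma_2,\sigma_3,\nu)$. At $v=0$ the density depends only on $\beta$; call it $f^0_\beta$.

Let $\beta^\dagger$ be $\beta^\star$ with its two Gaussian components interchanged. Write $\operatorname{dist}(\beta)$ for the distance from $\beta$ to $\{\beta^\star,\beta^\dagger\}$.

**Step 1: The Student component is identifiable.** A Student density is holomorphic in $x$ on the strip $|\operatorname{Im}x|<\sigma\sqrt\nu$. On the boundary it blows up only at $m\pm i\sigma\sqrt\nu$, with order $(\nu+1)/2$. Gaussian densities are entire.

Suppose two of our mixtures coincide and one has positive Student weight. Then so does the other. Continuing to the boundary of the narrower strip shows that the singular points, their orders and their leading coefficients agree. Hence the weighted Student terms coincide, and so do the Gaussian parts.

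**Step 2: Small Student weights are negligible.** Choose $R$ large and $a>0$ so that the true probability of $\{|x|>R\}$ is at least $4a$ at every volume, while every Gaussian component gives this set mass at most $a$. Choose $\omega_0\in(0,\omega_3^\star)$ so that $\omega_3<\omega_0$ implies $\rho_3\le a$. Put $\Theta'=\{\omega_3\ge\omega_0\}$.

Outside $\Theta'$ the tail probability is at most $2a$, so Pinsker's inequality gives $\mathcal K_T\ge8a^2T$ there. Let $F_T$ be the event that at least $3aT$ of the first $T$ increments exceed $R$ in modulus. By Hoeffding's inequality, $P_{\xi^\star}(F_T^c)\le e^{-2a^2T}$, and $P_\xi(F_T)\le e^{-2a^2T}$ outside $\Theta'$. Fubini, Markov and Borel–Cantelli now give, almost surely for large $T$ and both $y$,

$$\int_{\Theta\setminus\Theta'}e^{\ell_T(y,\theta)-\ell_T(\xi^\star)}\,\Pi(d\theta)\le e^{-a^2T}.\tag{10}$$

**Step 3: Expansion at zero volume.** Assumption 3.2 holds on $\Theta'$. On a bounded complex neighborhood $U'$ of $\Theta'$, the function

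$$A_y(x,v,\theta)=\log f_{(y,\theta)}(x\mid v)-\log f^0_\beta(x)$$

satisfies

$$|A_y|+|\nabla_\theta A_y|\le CvM(x).\tag{11}$$

On the first volume interval this follows from $A_y=0$ at $v=0$ and Cauchy's estimates. On the other intervals, $v$ is bounded away from zero. Consequently, on $\Theta'$,

$$\|f_\xi(\cdot\mid v)-f^0_\beta\|_{L^1}\le Cv,\qquad d_T(\xi,\xi')\le C\sqrt T\,|\beta-\beta'|+C\sqrt{S_T}\,|\alpha-\alpha'|,\tag{12}$$

where the second bound is for points with a common outcome and threshold.

Centered Gaussian densities with distinct variances are linearly independent. Together with Step 1, this shows that $f^0_\beta=f^0_{\beta^\star}$ only at $\beta^\star$ and $\beta^\dagger$.

The Fisher information $\mathcal J$ of $f^0_\beta$ at $\beta^\star$ is nonsingular. To see this, divide a vanishing linear combination of the six partial derivatives by the Student density. The $\nu$-derivative grows logarithmically, the $\sigma_3$-derivative becomes a bounded nonconstant rational function, and the Gaussian terms decay faster than every power. So all Student terms vanish. What remains is a sum of two Gaussian densities with distinct variances, each multiplied by a polynomial, and both polynomials must be zero. Thus all six coefficients vanish.

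By compactness, $\mathrm{KL}(f^0_{\beta^\star}\|f^0_\beta)\ge c\operatorname{dist}(\beta)^2$. With (2) and (12), this gives

$$\mathcal K_T(\xi)\ge cT\operatorname{dist}(\beta)^2-CS_T\qquad(\theta\in\Theta').\tag{13}$$

**Step 4: The gap and the converse.** By (2) and (12),

$$D_T\le\mathcal K_T(1-y^\star,\theta^\star)\le C\sum_{t\le T}v_t^2 .$$

For the lower bound take $y^\star=1$; the other case is its reflection. On the first volume interval, no manipulator has a drift. There the true probability of a positive increment is at least $\frac12+cv$, while every rival gives at most $\frac12$.

On the closure of any other interval, the continuous extensions of the true and rival densities never coincide. Otherwise, by Step 1, their Gaussian parts would coincide. But the true Gaussian part has positive first moment, and the rival's is nonpositive. Compactness gives $w\ge c$ on these intervals. Thus $w\ge cv$ at every volume and for every rival, and Pinsker's inequality proves the lower bound.

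If $\sum v_t^2<\infty$, then $P_{(0,\theta^\star)}$ and $P_{(1,\theta^\star)}$ are equivalent by Kakutani's theorem. Reflecting all increments interchanges these laws and inverts $m_1/m_0$. Consistency in probability at either truth would therefore send $m_1/m_0$ to infinity under one law and to zero under the other. This contradicts equivalence.

Assume from now on that $S_T\to\infty$. We prove that $L_T=D_T+o(S_T)$ on each of three ranges of horizons. Fix a small $\epsilon>0$.

**Step 5: Horizons with $S_T>\epsilon T$.** On all of $\Theta$ we have $|\log f_\xi(x\mid v)|\le C(1+x^2)$. The true densities are at most $C(1+|x|)^{-1-\nu^\star}$ with $\nu^\star>2$, so this envelope has a uniformly bounded moment of some order greater than $1$.

For each $x$, the modulus of continuity of $\theta\mapsto\log f_\xi(x\mid v)$ tends to zero uniformly in $v$. By dominated convergence, so does its expectation. Hence the functions $\mathcal K_T/T$ are equicontinuous. The strong law, applied on finite nets and to this modulus, gives $\sup_\xi|Z_T(\xi)|=o(T)$ almost surely.

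Bound each marginal likelihood above by the supremum of its integrand. Bound it below by integrating over a ball of small fixed radius about a minimizer of $\mathcal K_T(y,\cdot)$. Letting the radius decrease gives $L_T=D_T+o(T)$, as required.

**Step 6: Horizons with $(\log T)^2<S_T\le\epsilon T$.** The prior conditioned on $\Theta'$ satisfies the hypothesis of Theorem 4.1(c). By (8) and Step 4, the integral of $e^{\ell_T(y,\theta)-\ell_T(\xi^\star)}$ over $\Theta'$ is eventually at least $e^{-CS_T-C\log T}$.

Choose $\epsilon$ small enough. Then, whenever $S_T\le\epsilon T$, the integral (10) is negligible by comparison, and both minima $D_{T,y}$ are attained in $\Theta'$. We may thus work on $\Theta'$ here and in the remaining steps. In the present range, (8) gives

$$L_T-D_T=O(\sqrt{S_T\log T}+\log T)=o(S_T).$$

**Step 7: Two almost sure estimates.** Put $\zeta_t=v_t/S_t$. Since $\zeta_t^2\le1/S_{t-1}-1/S_t$, we have $\sum\zeta_t^2\le1$.

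Regard $A_y(\Delta X_t,v_t,\cdot)$ as an element of the Hilbert space of square-integrable holomorphic functions on $U'$. The norm of this space bounds the supremum over $\Theta'$ up to a constant. By (11), the series of centered terms divided by $S_t$ is an $L^2$-bounded martingale. It converges almost surely, and Kronecker's lemma gives

$$\sup_{y,\ \theta\in\Theta'}\Big|\sum_{t\le T}\big(A_y(\Delta X_t,v_t,\theta)-\mathbb EA_y(\Delta X_t,v_t,\theta)\big)\Big|=o(S_T).\tag{14}$$

Next let $U_T$ be the sum over $t\le T$ of the centered vectors $\nabla_\beta\log f^0_{\beta^\star}(\Delta X_t)$, and put $h_T=\mathcal J^{-1}U_T/T$. The summands have bounded variances, so $U_T=o(\sqrt T\log T)$ almost surely. We claim that also

$$|h_T|\sum_{t\le T}v_t=o(S_T)\quad\text{almost surely}.\tag{15}$$

Let $\bar\zeta_T=T^{-1}\sum_{t\le T}\zeta_t$. The left side of (15), divided by $S_T$, is at most $C|U_T|\bar\zeta_T$. Note that $\bar\zeta_T\le2\bar\zeta_{T'}$ whenever $T\le T'\le2T$. Doob's maximal inequality and then Hardy's inequality give

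$$\mathbb E\sum_{j\ge1}\max_{2^{j-1}<T\le2^j}|U_T|^2\bar\zeta_T^2\le C\sum_j2^j\bar\zeta_{2^j}^2\le C\sum_T\bar\zeta_T^2\le C\sum_t\zeta_t^2<\infty.$$

This proves (15).

**Step 8: Horizons with $S_T\le(\log T)^2$.** Put $r_T=(\log T)^2/\sqrt T$, so that $h_T=o(r_T)$. By (13), and by (6) with $D=0$ and $u=2\log T$, the region $\operatorname{dist}(\beta)>r_T$ eventually contributes at most $e^{-c(\log T)^4}$ to $m_ye^{-\ell_T(\xi^\star)}$.

The remaining values of $\beta$ form two balls. On the first, write $\beta=\beta^\star+b$. On the second, write $\beta$ as $\beta^\star+b$ with its Gaussian components interchanged. In both cases $f^0_\beta=f^0_{\beta^\star+b}$. The following estimates are uniform in $y$, in $\alpha$, in the choice of ball, and in $|b|\le3r_T$.

At $\beta^\star$, the centered sums of second derivatives of $\log f^0_\beta$ are $o(\sqrt T\log T)$ almost surely. The sums of third derivatives are $O(T)$ nearby. Taylor's formula and (14) therefore give

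$$Z_T(y,b,\alpha)=b\cdot U_T+o(S_T).$$

For the mean, write

$$\mathcal K_T(y,b,\alpha)=T\,\mathrm{KL}(f^0_{\beta^\star}\|f^0_{\beta^\star+b})+R_T(y,b,\alpha).$$

The first term is $\frac T2b^\top\mathcal Jb+o(1)$. The gradient in $b$ of the $t$-th summand of $R_T$ is

$$-\int f_{\xi^\star}(\cdot\mid v_t)\,\nabla_bA_y-\int\big(f_{\xi^\star}(\cdot\mid v_t)-f^0_{\beta^\star}\big)\nabla_b\log f^0_{\beta^\star+b},$$

which is $O(v_t)$ by (11). By (15), shifting $b$ by $h_T$ changes $R_T$ by $o(S_T)$. Completing the square gives, for $|b|\le2r_T$,

$$\ell_T(y,b+h_T,\alpha)-\ell_T(\xi^\star)=-\mathcal K_T(y,b,\alpha)+\tfrac12h_T\cdot U_T+o(S_T).\tag{16}$$

It remains to evaluate a deterministic integral. For $r_T/2\le r\le2r_T$, we claim that

$$\log\int_{\operatorname{dist}(\beta)\le r}e^{-\mathcal K_T(y,\theta)}\,\Pi(d\theta)=-D_{T,y}-3\log T+O(\sqrt{S_T}).\tag{17}$$

On this region the prior density of $\beta\in\mathbb R^6$ lies between two positive constants, and $D_{T,y}\le CS_T$.

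For the upper bound, use $\mathcal K_T\ge D_{T,y}$ where $\operatorname{dist}(\beta)\le C'\sqrt{S_T/T}$, and use (13) elsewhere. For large $C'$, the integral is at most $C(S_T/T)^3e^{-D_{T,y}}$.

For the lower bound, (13) places a minimizer $(\beta_0,\alpha_0)$ at $\operatorname{dist}(\beta_0)\le C\sqrt{S_T/T}=o(r_T)$. Consider the parameters with the same threshold, $|\beta-\beta_0|\le T^{-1/2}$ and $|\alpha-\alpha_0|\le S_T^{-1/2}$. They have prior mass at least $cT^{-3}S_T^{-d/2}$. By (12), (2) and (3), they satisfy $\mathcal K_T\le D_{T,y}+C\sqrt{S_T}$. This proves (17).

Now integrate (16). The shift by $h_T$ changes the prior density by a bounded factor. It also places the domain of integration between the regions of radii $r_T/2$ and $2r_T$. Since $h_T\cdot U_T\ge0$, the discarded contribution $e^{-c(\log T)^4}$ is negligible. For both outcomes we obtain

$$\log m_y(H_T)=\ell_T(\xi^\star)+\tfrac12h_T\cdot U_T-3\log T-D_{T,y}+o(S_T).$$

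The first three terms do not depend on $y$, so $L_T=D_T+o(S_T)$.

Steps 5, 6 and 8 cover all large horizons, and Step 4 gives $D_T\asymp S_T$. Therefore $L_T/D_T\to1$ almost surely. ∎
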